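# Millimeter Wave Channel Estimation with Overlapping Angular Spreads: Near-Optimal Training up to √p Clusters and a Conditional Barrier Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustered millimeter wave channel is, in beam space, a sum of $L$ rank-one matrices with $p$-sparse factors. It has $O(pL)$ parameters, but for arbitrarily overlapping supports the known polynomial-time estimators use about $\min\{pL^2,p^2L\}$ measurements. We study channels whose two factor matrices are well conditioned, and ask for a fixed, arbitrarily small normalized error. We give a nonadaptive polynomial-time scheme that uses $pL+\sqrt p\,L^2$ beam pairs, up to logarithmic factors, with no assumption on the positions of the supports. This is nearly optimal for $L\le\sqrt p$. We then prove a converse for $L=p^a$ with $1/2<a<1$, assuming the planted sparse vector conjecture for polynomial-size circuits. Every efficient scheme that tolerates a diffuse component of vanishing relative power needs $p^{2/3-o(1)}L^{5/3}$ measurements, even if they are arbitrary and adaptive. Under this conjecture, $L=\sqrt p$ is therefore the threshold, in the exponent, for efficient estimation at the parameter count.

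## I. Introduction

A millimeter wave (mmWave) link with one radio frequency chain at each end observes one number per training symbol. Its training overhead depends on how much channel structure the estimator can use. Li, Fang, Li and Wang [1] modeled the beam space channel as $L$ rank-one clusters, each spread over at most $p$ arrival directions and $p$ departure directions. They showed that matrix completion followed by sparse recovery needs roughly $pL^2$ measurements. Sparse recovery alone needs roughly $p^2L$.

Both counts exceed the $O(pL)$ parameters of the model. The difficulty is that the clusters have different supports. A linear combination of their factors can have $pL$ nonzero entries, and the two-stage method pays this price for each of $L$ dimensions. Avoiding the loss seems to require separating overlapping clusters, which is a worst-case dictionary learning problem.

In this paper, we determine when the loss can be avoided. Throughout, the two factor matrices have bounded condition number and the target is a fixed normalized squared error.

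* We give an efficient nonadaptive scheme with overhead $pL\,(1+(L^2/p)^{1/2})$, up to logarithms. It never separates the clusters. It uses convex optimization to learn a family of filters from a few columns, and applies these filters to the other columns.
* For $L=p^a$ with $1/2<a<1$, we show that efficient schemes robust to a vanishing diffuse component need overhead $pL\,(L^2/p)^{1/3}p^{-o(1)}$. This holds for every measurement design, under the planted sparse vector conjecture.

Section II describes the system and earlier work, and Section III the channel model. Section IV presents and analyzes the scheme. Section V proves the converse, and Section VI concludes.

## II. System Model and Prior Work

We take the two array dictionaries to be unitary, as for uniform linear arrays with DFT grids, and write $H\in\mathbb C^{N_1\times N_2}$ for the beam space channel. After a change of basis and a rescaling, a beam pair returns the *reading*

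$$y=z^THf+\|z\|\,\|f\|\,w,\qquad w\sim\mathcal{CN}(0,\sigma^2). \tag{1}$$

The noise is independent across readings. Every complex vector is a sum of two constant-modulus vectors. Hence, when $\sigma=0$, any reading is a linear combination of four readings taken with phase-only beams.

We put $N=\max\{N_1,N_2\}$. For matrices, $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive absolute constants whose values may change.

Nested measurements give near-optimal recovery of low-rank matrices whose factors share one support [2], [3]. For $L$ different supports they need about $pL^2$ measurements, as in [1]. Liu and Venkataramanan [5] recover matrices of constant rank with overlapping sparse singular vectors from $O(p^2L)$ measurements. The closest work is that of Woodruff and Yasuda [4], who treat real sums of sparse rank-one matrices without a conditioning assumption. At fixed accuracy and up to logarithms, they use $pL$ measurements with an exponential-time decoder. Their polynomial-time decoder with additive error $\varepsilon\|H\|_F^2$ uses $pL^2$.

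Our scheme draws on several known ideas. Hazan and Ma [7] used convex relaxations to compress data without identifying its dictionary. Learned semidefinite regularizers appear in [8], and our loss is related to multi-task feature learning [9]. We optimize it by matrix exponentiated gradient [10] and obtain training columns by precision sampling [11], [12].

The converse rests on the planted vector problem studied by Mao and Wein [6]. It borrows an idea of Nagda and Raghavendra [13] from planted clique: smoothing and anticoncentration force an efficient test to behave like a low-degree polynomial.

## III. Channel Model with Overlapping Angular Spreads

We consider channels of the form

$$H=\sum_{l=1}^L\gamma_l\,\alpha_l\beta_l^T+E=A\Gamma B^T+E. \tag{2}$$

Every $\alpha_l$ and $\beta_l$ has at most $p\le N$ nonzero entries. The matrices $A=[\alpha_1,\dots,\alpha_L]$ and $B=[\beta_1,\dots,\beta_L]$ have full column rank and condition number at most $\kappa$. The supports, the gains $\Gamma=\operatorname{diag}(\gamma_l)$ and the diffuse component $E$ are arbitrary.

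Matrices with sparse singular vectors have $\kappa=1$. Independent fading also gives a small $\kappa$, whatever the overlaps.

**Proposition 1.** *Fix supports of size at least $p_0\ge CL$. Suppose all nonzero entries of the factors are independent circular Gaussians, with equal variances within each factor. With probability at least $1-4e^{-cp_0}$, the channel has a representation (2) with $\kappa\le2$.*

*Proof.* Move scalars into $\Gamma$ so that $\mathbb E\|\alpha_l\|^2=1$. For a unit vector $x$, the entries of $Ax$ are independent Gaussians whose variances sum to one and are at most $1/p_0$. Bernstein's inequality gives $|\|Ax\|^2-1|\le1/4$ except with probability $2e^{-cp_0}$. A union bound over a $1/4$-net of size $9^{2L}$ gives $\|A^HA-I\|\le1/2$. The same argument applies to $B$. ∎

## IV. A Scheme Based on Learned Filters

We assume $\sigma=0$ until Section IV-D. Fix $\varepsilon\in(0,1)$ and put $\Lambda=\ln(e\kappa N/\varepsilon)$.

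### A. Proposed Scheme

Multiplying $H$ on the left by a Gaussian matrix with $m=\lceil CL\rceil$ rows gives a matrix of the form

$$Y=DX+E'\in\mathbb C^{m\times N'},\qquad \|Y\|_F\le1. \tag{3}$$

Here $D$ is an unknown matrix of full column rank with squared condition number at most $\chi=9\kappa^2$. The matrix $X$ has at most $s=pL$ nonzero entries. The main task is to estimate $Y$, whose columns we denote by $y_j$.

All readings are collected in *back-projections*

$$\mathrm{BP}_T(Y)=\frac1T\sum_{t=1}^T(z_t^TYf_t)\,z_tf_t^T,$$

where $z_t,f_t$ are independent uniform sign vectors. This is an unbiased estimate of $Y$. Every back-projection uses fresh signs.

If $D$ were known, we could denoise $y_j$ with the filter $D\operatorname{diag}(u)D^+$, where $u$ is the indicator of the support of the $j$th column of $X$. These filters span a space of dimension at most $L$. We learn a convex substitute for that space.

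Write a positive semidefinite $m^2\times m^2$ matrix as $J=\sum_k\operatorname{vec}(K_k)\operatorname{vec}(K_k)^H$ with $K_k\in\mathbb C^{m\times m}$. Set $\tau=\varepsilon/(\chi s)$ and define

$$\Phi_J(y)=\sum_kK_kyy^HK_k^H,\qquad \ell(J;y)=\tau\,y^H\big(\Phi_J(y)+\tau I\big)^{-1}y, \tag{4}$$

$$\mathcal J=\Big\{J:\ \tfrac1{2m}I\preceq J\preceq I,\quad \sum_kK_kK_k^H\preceq I,\quad \sum_kK_k^HK_k\preceq I\Big\}. \tag{5}$$

The three sums over $k$ in (4) and (5) are linear functions of $J$, independent of the decomposition. In particular $\mathcal J$ is convex. The ridge regression formula gives

$$\ell(J;y)=\min_u\Big\{\tau\|u\|^2+\Big\|y-\sum_ku_kK_ky\Big\|^2\Big\}. \tag{6}$$

So the loss is small when a filter with small coefficients reproduces $y$. The constraints in (5) will prevent such filters from reproducing noise.

We use the relative entropy $\mathrm{KL}(J\|J')=\operatorname{tr}(J\log J-J\log J'-J+J')$. With sufficiently large constants $C_0,C_1,C_2$, chosen in this order, let

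$$T_0=\Big\lceil \frac{C_0\chi m\Lambda}{\varepsilon}\Big\rceil,\qquad n_0=\Big\lceil C_1\Big(\frac{s\Lambda^4}{m}+\frac{\sqrt{\chi ms\Lambda}}{\varepsilon}\Big)\Big\rceil,\qquad T_1=\Big\lceil C_2\Big(\frac{\Lambda^5}{\tau}+\frac{n_0m+1/\tau}{\varepsilon}\Big)\Big\rceil,$$

and let $g=49^2/(n_0\tau)$.

**Algorithm 1 (estimation of $Y$).**

1. *Sort the columns.* Let $S_0$ be a Gaussian matrix with $\lceil C\Lambda\rceil$ rows, normalized so that $\mathbb ES_0^HS_0=I$. Let $r_j$ be the norm of column $j$ of $\mathrm{BP}_{T_1}(S_0Y)$. Call $j$ *weak* if $r_j\le4\sqrt\tau$. For every other $j$, put $\pi_j=r_j^2/8+1/(2N')$, and call $j$ *strong* if $\pi_j>1/n_0$ and *moderate* otherwise. If these $\pi_j$ sum to more than one, return zero. Let $\mathcal M$ be the set of moderate indices and $\pi_0=1-\sum_{j\in\mathcal M}\pi_j$.

2. *Learn the filters.* Start from $J_1=I/(2m)$. For $t=1,\dots,n_0$:
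   * Draw independent standard exponentials $\theta_0,\dots,\theta_{N'}$ and put $\Omega=\operatorname{diag}\big((\theta_i+1/N')^{-1/2}\big)_{i\ge1}$. Let $j$ minimize $\theta_j/\pi_j$ over $\mathcal M\cup\{0\}$.
   * If $j\ne0$, let $\tilde y$ be column $j$ of $\mathrm{BP}_{T_0}(Y\Omega)\,\Omega^{-1}$.
   * If $j\neq0$ and $\|\tilde y\|^2\le49\pi_j$, put $\psi_t(J)=\ell(J;\tilde y)/\pi_j$. Otherwise put $\psi_t=0$.
   * With $G_t=-\nabla\psi_t(J_t)$, let $J_{t+1}$ minimize $\mathrm{KL}\big(J\,\|\exp(\log J_t+G_t/(2g))\big)$ over $\mathcal J$.

   Let $\bar J$ be the average of $J_1,\dots,J_{n_0}$.

3. *Filter.* Take two independent copies of $\mathrm{BP}_{T_1}(Y)$, with columns $\tilde y_j$ and $\tilde y_j'$. Put $P_j=0$ for weak $j$ and $P_j=I$ for strong $j$. For moderate $j$, let $P_j$ project onto the eigenvectors of $\Phi_{\bar J}(\tilde y_j)$ with eigenvalue above $4\tau$. Return the matrix $\hat Y$ with columns $P_j\tilde y_j'$.

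**Algorithm 2 (estimation of $H$).** Given $\nu\ge\|H\|_F$, rescale so that $\nu=1$.

1. Draw $S\in\mathbb C^{m\times N_1}$ with independent $\mathcal{CN}(0,1/m)$ entries. Apply Algorithm 1 to $Y=SH/2$. Let $Q_2$ be the orthogonal projector, acting on the right, onto the row space of $\hat Y$.
2. Do the same with $H^T$, and transpose the resulting projector to obtain $Q_1$.
3. Return $\hat H=Q_1\,\mathrm{BP}_{T_2}(H)\,Q_2$, where $T_2=\lceil m^2/\varepsilon\rceil$.

Every reading has the form (1). The beams depend only on the signs, the exponentials and the Gaussian matrices, so they can all be fixed before training.

### B. Theoretical Results

**Theorem 1.** *Let $H$ satisfy (2) with $\|H\|_F\le\nu$, and let $\sigma=0$. Given $p,L,\kappa,\nu$ and $\varepsilon$, Algorithm 2 uses*

$$T\le C\kappa^3\varepsilon^{-2}\big(pL+\sqrt p\,L^2\big)\Lambda^5$$

*nonadaptive readings and runs in time polynomial in $N$, $\kappa$ and $1/\varepsilon$. With probability at least $0.9$,*

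$$\|\hat H-H\|_F^2\le C\big(\varepsilon\nu^2+\kappa^2\|E\|_F^2\big).$$

*Proof.* We analyze Algorithm 1 on a matrix satisfying (3), and then pass to $H$. Three lemmas are needed. The first bounds the back-projection error. In part (b), the bound depends on $m$ only through $\Lambda$.

**Lemma 1.** *Let $Y$ be any fixed matrix with at most $e^{O(\Lambda)}$ rows, and let $v$ be a given column of $\mathrm{BP}_T(Y)-Y$.*

*(a) For every fixed orthogonal projector $P$, $\mathbb E\|Pv\|^2\le3\operatorname{rank}(P)\|Y\|_F^2/T$.*

*(b) If $Y$ has $m$ rows and $J\in\mathcal J$ is fixed, then $\|\Phi_J(v)\|\le C\Lambda^4\|Y\|_F^2/T$ except with probability $e^{-C'\Lambda}$.*

*(c) Each entry satisfies $|v_i|^2\le C\Lambda^3\|Y\|_F^2/T$ except with probability $e^{-C'\Lambda}$.*

*The constant $C'$ can be made arbitrarily large by increasing $C$.*

*Proof.* See Appendix A.

**Lemma 2.** *The loss (4) has the following properties on $\mathcal J$.*

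*(a) It is convex in $J$. The matrix $G=-\nabla_J\ell(J;y)$ satisfies $0\preceq G\preceq(\|y\|^4/\tau)I$ and $\operatorname{tr}(JG)\le\ell(J;y)$.*

*(b) If $\|\Phi_J(y-y')\|\le\tau$, then*

$$\Phi_J(y)+\tau I\preceq3(\Phi_J(y')+\tau I),\qquad \ell(J;y)\le6\ell(J;y')+6\|y-y'\|^2.$$

*(c) There is $J_*\in\mathcal J$ with $\ell(J_*;Dx+e)\le2\chi\tau\|x\|_0+4\chi\|e\|^2$ for all $x$ and $e$.*

*Proof.* See Appendix B.

*Sorting.* By the Johnson–Lindenstrauss lemma and Lemma 1(c), with probability at least $0.995$,

$$\big|r_j-\|y_j\|\big|\le\|y_j\|/4+\sqrt\tau\quad\text{for all }j. \tag{7}$$

Condition on an outcome of Step 1 satisfying (7). Weak columns have $\|y_j\|^2\le49\tau$. All other columns have $\|y_j\|/2\le r_j\le2\|y_j\|$. Hence their weights $\pi_j$ sum to at most one and satisfy $\|y_j\|^2\le32\pi_j$. There are at most $n_0$ strong columns.

**Lemma 3.** *Conditionally on such an outcome, $\mathbb E\sum_{j\in\mathcal M}\ell(\bar J;y_j)\le C(\varepsilon+\chi\|E'\|_F^2)$.*

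*Proof.* See Appendix C.

*Filtering.* The readings of Step 3 are independent of $\bar J$. By Lemma 1(b), with probability at least $0.995$ we have $\|\Phi_{\bar J}(\tilde y_j-y_j)\|\le\tau$ for all $j$. Assume this event.

Decompose $\bar J$ and put $\mathcal A(y)=[K_1y,K_2y,\dots]$. Then $\Phi_{\bar J}(y)=\mathcal A(y)\mathcal A(y)^H$, and (5) gives $\|\mathcal A(y)\|_F\le\|y\|$. For moderate $j$, the rank of $P_j$ is the number of singular values of $\mathcal A(\tilde y_j)$ above $2\sqrt\tau$. By Weyl's inequality, $\mathcal A(y_j)$ has at least that many singular values above $\sqrt\tau$. Therefore $\operatorname{rank}P_j\le\|y_j\|^2/\tau$, and the ranks over all $j$ sum to at most $n_0m+1/\tau$. Lemma 1(a) now gives

$$\mathbb E\sum_j\|P_j(\tilde y_j'-y_j)\|^2\le3(n_0m+1/\tau)/T_1\le\varepsilon,$$

where the expectation is over the second back-projection.

For moderate $j$, the definition of $P_j$ and Lemma 2(b) give

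$$I-P_j\preceq5\tau\big(\Phi_{\bar J}(\tilde y_j)+\tau I\big)^{-1}\preceq15\tau\big(\Phi_{\bar J}(y_j)+\tau I\big)^{-1}.$$

So $\|(I-P_j)y_j\|^2\le15\,\ell(\bar J;y_j)$. At most $s$ columns of $X$ are nonzero, so the weak columns have total energy at most $49\tau s+\|E'\|_F^2$. Combining these bounds with Lemma 3 and Markov's inequality, we obtain

$$\|\hat Y-Y\|_F^2\le C(\varepsilon+\chi\|E'\|_F^2) \tag{8}$$

with probability at least $0.98$.

*Passing to $H$.* Since $m\ge CL$, standard Gaussian estimates [15] show that the following hold with probability at least $0.99$. The singular values of $S$ restricted to the column space of $A$ lie in $[1/2,3/2]$. Also $\|SH\|_F\le2\|H\|_F$ and $\|SE\|_F\le2\|E\|_F$.

Then (3) holds with $D=SA$, $X=\Gamma B^T/2$ and $E'=SE/2$. Moreover, there is a matrix $W$ with $\|W\|\le2$ and $WSA=A$. The rows of $2W\hat Y$ lie in the row space of $\hat Y$, so

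$$\|H-HQ_2\|_F\le\|H-2W\hat Y\|_F\le5\|E\|_F+4\|\hat Y-Y\|_F .$$

The transposed run bounds $\|H-Q_1H\|_F$ in the same way. The sum of the two bounds controls $\|H-Q_1HQ_2\|_F$.

Both projectors have rank at most $m$. The fourth-moment inequality in Appendix A and Cauchy–Schwarz give

$$\mathbb E\|Q_1(\mathrm{BP}_{T_2}(H)-H)Q_2\|_F^2\le9m^2/T_2\le9\varepsilon.$$

Together with (8) and Markov's inequality, this proves the error bound with total failure probability below $0.1$.

*Cost.* The number of readings is $2(3T_1+n_0T_0)+T_2$. Substituting the parameters gives the stated bound. Each update in Step 2 is a convex program in $m^4$ real variables. On $\mathcal J$ the matrix logarithm is $2m$-Lipschitz and the objective is strongly convex. Feasible solutions of inverse-polynomial accuracy therefore change the inequalities of Appendix C negligibly, and they can be found in polynomial time. ∎

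### C. Discussions

Fix $\kappa$ and $\varepsilon$, and suppose $\|H\|_F$ is known within a constant factor. For $L\le\sqrt p$, Theorem 1 uses $O(pL\log^5N)$ beam pairs. Order $pL$ is necessary. Indeed, a Gaussian $L\times p$ block with $L\le cp$ satisfies (2) with $\kappa\le2$ with high probability, and $T$ readings leave at least $pL-T$ of its coordinates independent of the data.

For all $L<p$, the theorem improves on the $pL^2$ count of [1], [4] by a factor of order $\min\{L,\sqrt p\}$, up to logarithms. It has two restrictions. It needs well-conditioned factors, which [1] and [4] do not. Its cost also grows as $\varepsilon^{-2}$, so unlike [1] it does not give exact recovery.

### D. Extension to the Noisy Case

**Corollary 1.** *Theorem 1 holds for the noisy readings (1), with larger constants, provided $\nu^2\ge\|H\|_F^2+\sigma^2N_1N_2$.*

*Proof.* Let $\nu=1$. Suppose each reading in a back-projection has noise variance at most $\omega$. Lemma 1 then holds with $\|Y\|_F^2+\omega$ in place of $\|Y\|_F^2$, because its proof uses only unbiasedness and moment bounds on the readings.

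With probability at least $0.999$, $m\|S\|^2\le CN_1$ and $\|S_0\|^2\le C(1+m/\Lambda)$. We may then take $\omega=C\Lambda$ in Step 1 of Algorithm 1, and $\omega=C$ in Step 3 of both algorithms. The choices of $T_1$ and $T_2$ absorb these values.

In Step 2, the noise replaces each $\|y_i\|^2$ in the quantity $V$ of Appendix C by $\|y_i\|^2+C\sigma^2N_1$. Since $\sigma^2N_1\le1/N'\le2\pi_j$, the bound on $V$ there remains valid. The transposed run is symmetric. ∎

## V. A Computational Barrier Beyond √p Clusters

### A. Hardness Assumption and Statement

Let $\mathrm{BG}(\rho)$ be the law of a real row vector with independent entries, each equal to $0$ with probability $1-\rho$ and drawn from $\mathcal N(0,1/\rho)$ otherwise. Thus $\mathrm{BG}(1)$ is standard Gaussian. We write $[\,\cdot\,;\cdot\,]$ for vertical stacking.

The planted sparse vector problem [6, Problem 1.6] asks to distinguish a standard Gaussian $k\times n$ matrix from $U[b;G]$. Here $U$ is Haar orthogonal, $b\sim\mathrm{BG}(\rho)$, and $G$ is standard Gaussian, all independent.

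**Conjecture 1.** *Fix $\delta>0$. There is no sequence of parameters with $n\to\infty$, $k\le n^{1-\delta}$ and $k\rho\ge n^{1/2+\delta}$ along which polynomial-size randomized circuits solve this problem with error probability tending to zero. The circuits may read polynomially many bits of each entry.*

Mao and Wein [6] give an efficient algorithm for $k\rho\ll\sqrt n$. For $k\rho\gg\sqrt n$ they prove a low-degree lower bound for detection and conjecture computational hardness. Conjecture 1 is the detection form of that prediction, stated for circuits.

By an *efficient scheme* we mean a randomized circuit of size polynomial in $p$ that makes $T$ adaptive queries and outputs $\hat H$. A query is any complex matrix $W$ with $\|W\|_F\le1$. Its answer is $\operatorname{tr}(W^HH)$ plus $\mathcal{CN}(0,\sigma^2)$ noise, rounded to polynomially many bits. The noise may be as small as $\sigma=\exp(-\mathrm{poly}(p))$.

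**Theorem 2.** *Assume Conjecture 1. Fix $a\in(1/2,1)$ and $\xi>0$. Let $p\to\infty$ and $L=\lceil p^a\rceil$, and let $N_1\ge2L$ and $N_2\ge(pL)^{2/3}$ be polynomially bounded in $p$. For every efficient scheme with*

$$T\le p^{2/3-2\xi}L^{5/3},$$

*there are real channels of the form (2), with $\kappa=1+o(1)$ and $\|E\|_F=o(\|H\|_F)$, on which*

$$\|\hat H-H\|_F^2\ge(1-o(1))\|H\|_F^2$$

*with probability $1-o(1)$. The norm $\|H\|_F$ of these channels is fixed in advance up to a factor $1+o(1)$.*

Theorem 1 applies to these channels. The exponential-time method of [4] estimates them from $pL\operatorname{polylog}N$ measurements, so the obstruction is computational. Their supports are not intervals, and the theorem makes no claim about channels restricted to contiguous clusters.

### B. Proof of Theorem 2

We start from a nearly Gaussian matrix, which no scheme can estimate, and replace its rows by sparse ones, one at a time. Each replacement may reduce the normalized error by only $o(1/L)$. This is far more precise than the conjecture provides directly.

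*Parameters.* We may assume $\xi<(2a-1)/3$. Put

$$n=\lfloor(pL)^{2/3}p^{-\xi}\rfloor,\quad K=\lceil Lp^{-\xi/2}\rceil,\quad k=\lceil Lp^{-\xi}\rceil,\quad M=L+K-1,$$

$$d=\lceil40/\xi\rceil,\qquad x_0=2n/p,\qquad x_1=x_0\ln n,\qquad \eta=2d^2/\ln n.$$

For large $p$ we have $M\le\min\{2L,p\}$ and $n\le p^{4/3}$, while $n/p$ grows polynomially. All channels below are $M\times n$ matrices padded with zeros.

Call a sequence of functions $\varphi:\mathbb R^{K\times n}\to[0,1]$ *admissible* if it has two properties. It is invariant under orthogonal matrices on the left and signed permutations on the right. It can also be estimated to any inverse-polynomial accuracy by polynomial-size randomized circuits.

**Lemma 4.** *Assume Conjecture 1. Let $\varphi$ be admissible and put $F(b)=\mathbb E_G\,\varphi([b;G])$, with $G$ standard Gaussian. There is a symmetric polynomial $q$ of degree at most $d$ such that $F$ and $q$ have the same mean under $\mathrm{BG}(1)$, and*

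$$\sup_{x\in[x_0,x_1]}\ \Pr_{b\sim\mathrm{BG}(1/x)}\big(|F(b)-q(b)|>L^{-2}\big)\to0 .$$

*Proof.* See Appendix D.

**Lemma 5.** *There is $c_d>0$ such that the following holds for large $p$. If $q$ is symmetric of degree at most $d$, $x\in[x_0,x_1]$ and $b\sim\mathrm{BG}(1/x)$, then each of the events $q(b)\ge\mathbb Eq$ and $q(b)\le\mathbb Eq$ has probability at least $c_d$.*

*Proof.* See Appendix E.

*The hybrids.* Define

$$\mathrm{err}(H)=\mathbb E\min\{1,\|\hat H-H\|_F^2/(Mn)\}.$$

Changing $H$ to $H'$ changes the law of the transcript by $O(\sqrt T\|H-H'\|_F/\sigma)$ in total variation. So $\mathrm{err}$ is Lipschitz with constant $\exp(\mathrm{poly}(p))$. Rounding vectors, and sampling Gaussian or Haar matrices, to polynomially many bits therefore has a negligible effect.

Consider the vectors $b\in\mathbb R^n$ with

$$\|b\|_0\le p,\qquad \big|\|b\|^2/n-1\big|\le1/\ln n,\qquad \|b\|_\infty^2\le(n/p)\ln^3n. \tag{9}$$

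A sample of $\mathrm{BG}(1/x)$ satisfies (9) with probability $1-o(1)$, uniformly for $x\in[x_0,x_1]$. Let $\mathcal S$ be the finite set of roundings of these vectors, with zero entries kept at zero. It has size at most $2^{\mathrm{poly}(p)}$.

Given pairs $(b_i,b_i')\in\mathcal S^2$ for $i\le L$, define $H^{(l)}=U[Z;G]$ for $0\le l\le L$. The matrix $U$ is Haar in $O(M)$, and $G$ is standard Gaussian with $K-1$ rows. The $L$ rows of $Z$ are drawn independently, using independent uniform signed permutations $\Pi_i$:

* For $i\le l$, row $i$ is $b_i\Pi_i$.
* For $i>l$, row $i$ is standard Gaussian with probability $1-\eta$, and equals $b_i'\Pi_i$ otherwise.

*Choosing the pairs.* The right choice of one pair depends on all the others. We resolve this with a game. Player $l$ chooses $(b_l,b_l')$ and receives

$$\mathbb E\,\mathrm{err}(H^{(l)})-\mathbb E\,\mathrm{err}(H^{(l-1)}).$$

Lipton, Markakis and Mehta [14] proved the following. A game with $L$ players, $A_0$ actions each and payoffs in $[0,1]$ has an $\epsilon$-Nash equilibrium in which every strategy is uniform on a multiset of size $O(L^2\ln(L^2A_0)/\epsilon^2)$. After rescaling payoffs, fix such an equilibrium with $\epsilon=L^{-2}$. Its strategies have polynomial size and can be built into a circuit.

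Fix $l$, and let the other players follow their strategies. For $Z_0\in\mathbb R^{K\times n}$, put

$$\varphi(Z_0)=\mathbb E\,\mathrm{err}\big(U[Z_0\Pi;Z_{-l}]\big),$$

where $Z_{-l}$ consists of the rows of $Z$ in $H^{(l)}$ other than row $l$, and $\Pi$ is a uniform signed permutation. This function is admissible, with a size bound independent of $l$. Lemma 4 applies uniformly in $l$, since we may select the worst $l$ for each $p$.

Let $F$ and $q$ be as in that lemma, and put $Q(x)=\mathbb E_{\mathrm{BG}(1/x)}\,q$. The payoff of the action $(b,b')$ is

$$F(b)-(1-\eta)Q(1)-\eta F(b'). \tag{10}$$

An entry of $\mathrm{BG}(1/x)$ has vanishing odd moments, and its moment of order $2i$ is $(2i-1)!!\,x^{i-1}$. Hence $\Delta(x)=Q(x)-Q(1)$ is a polynomial of degree at most $d$.

Let $\mu$ be the maximum of $|\Delta|$ on $[1,x_1]$. The Markov brothers' inequality gives $|\Delta'|\le2d^2\mu/(x_1-1)$ on that interval. So $|\Delta|\le\eta\mu$ on $[1,x_0]$, and the maximum is attained at some $x_*\in[x_0,x_1]$.

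Take $x=x_*$ if $\Delta(x_*)\ge0$, and $x=x_0$ otherwise. In both cases

$$\Delta(x)\ge\eta\,\Delta(x_*). \tag{11}$$

By Lemmas 4 and 5, there are vectors $b,b'$ satisfying (9) such that

$$F(b)\ge Q(x)-L^{-2},\qquad F(b')\le Q(x_*)+L^{-2}.$$

By (10) and (11), their roundings earn at least $-3L^{-2}$. The equilibrium payoff of every player is therefore at least $-4L^{-2}$. Summing over the players gives

$$\mathbb E\,\mathrm{err}(H^{(L)})\ge\mathbb E\,\mathrm{err}(H^{(0)})-4/L. \tag{12}$$

*The first hybrid cannot be estimated.* In $H^{(0)}$, condition on $U$, on the set of Gaussian rows, and on the values of the other rows. With probability $1-o(1)$, what remains is a standard Gaussian vector in an affine space of dimension $(1-o(1))Mn$.

The scheme sees at most $2T=o(Mn)$ real linear functionals. Even given their noiseless values, the posterior is a standard Gaussian on an affine space of dimension $(1-o(1))Mn$. Its squared distance from any fixed point stochastically dominates a chi-square variable of that dimension. Hence $\mathbb E\,\mathrm{err}(H^{(0)})=1-o(1)$.

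*The last hybrid is a clustered channel.* Write $H^{(L)}$ in the form (2). Take the $\alpha_l$ to be the first $L$ columns of $U$, let $\beta_l^T=b_l\Pi_l/\|b_l\|$, and let $E$ be the contribution of $G$. The $\alpha_l$ are orthonormal and have $M\le p$ entries. With probability $1-o(1)$,

$$\|E\|_F^2=o(Mn),\qquad \|H^{(L)}\|_F^2=(1+o(1))Mn.$$

Given the actions, the vectors $\sqrt n\beta_l$ are independent and isotropic, with norm $\sqrt n$. For such vectors, [15, Theorem 5.62] states that

$$\mathbb E\|B^TB-I\|\le C\Big(\ln L\cdot\mathbb E\max_l\sum_{i\ne l}\langle\beta_i,\beta_l\rangle^2\Big)^{1/2}.$$

Since $p^2\ge n$, two supports share at most $C(p^2/n)\ln n$ indices, except with probability $n^{-10}$. By (9) and Hoeffding's inequality for the signs, $\langle\beta_i,\beta_l\rangle^2\le C(\ln n)^8/n$ except with probability $2n^{-10}$. As $L/n$ decays polynomially, $\mathbb E\|B^TB-I\|\to0$.

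Thus $H^{(L)}$ has all the properties in the theorem with probability $1-o(1)$. By (12), some realization with these properties has $\mathrm{err}(H)\ge1-o(1)$. The clipped error is at most one, so it is $1-o(1)$ with probability $1-o(1)$. ∎

## VI. Conclusions

For well-conditioned clustered channels and a fixed error level, up to $\sqrt p$ arbitrarily overlapping clusters can be estimated efficiently from nearly $pL$ beam pairs. Under the planted sparse vector conjecture, no efficient scheme robust to a vanishing diffuse component achieves this for $L=p^a$ with $1/2<a<1$. In that range, the excess over $pL$ lies between $(L^2/p)^{1/3}$ and $(L^2/p)^{1/2}$, up to subpolynomial factors. The exact exponent remains open, as do exact recovery and the case of ill-conditioned factors.

## Appendix A: Proof of Lemma 1

For independent signs $z_i$ and vectors $h_i$ in a Hilbert space,

$$\mathbb E\Big\|\sum_iz_ih_i\Big\|^4\le3\Big(\sum_i\|h_i\|^2\Big)^2.$$

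Conditioning on $f$ and applying Cauchy–Schwarz gives

$$T\,\mathbb E\|Pv\|^2\le\mathbb E\,|z^TYf|^2\|Pz\|^2\le3\operatorname{rank}(P)\,\mathbb E\|Yf\|^2.$$

Since $\mathbb E\|Yf\|^2=\|Y\|_F^2$, this proves (a).

For (b), use the spectral decomposition of $J$. The $K_k$ are then mutually orthogonal and satisfy $\|K_k\|_F\le1$. Write $\mathcal A(z)=[K_1z,\dots,K_{m^2}z]=\sum_iz_i\mathcal A_i$. Then

$$\sum_i\mathcal A_i\mathcal A_i^H=\sum_kK_kK_k^H\preceq I,\qquad \sum_i\mathcal A_i^H\mathcal A_i=\big[\operatorname{tr}(K_k^HK_{k'})\big]_{k,k'}\preceq I.$$

The tail bound for matrix Rademacher series [16] gives $\Pr(\|\mathcal A(z)\|\ge t)\le(m+m^2)e^{-t^2/2}$.

Let $q=\lceil C'\Lambda\rceil\ge2$. By the tail bound, $\|\mathcal A(z)\|$ has $L^{2q}$ norm at most $C\sqrt q$. By hypercontractivity, $z^TYf$ has $L^{2q}$ norm at most $Cq\|Y\|_F$.

If $v$ is column $j$, then $\mathcal A(v)$ is the average of $T$ independent centered copies of $(z^TYf)f_j\,\mathcal A(z)$. For independent centered matrices $W_t$, the Schatten $q$-norm satisfies [17]

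$$\Big(\mathbb E\Big\|\sum_tW_t\Big\|_{S_q}^q\Big)^{2/q}\le(q-1)\sum_t\big(\mathbb E\|W_t\|_{S_q}^q\big)^{2/q}.$$

This norm is within a factor $m^{1/q}\le C$ of the operator norm. Hence $\|\mathcal A(v)\|$ has $L^q$ norm at most $Cq^2\|Y\|_F/\sqrt T$. Markov's inequality and $\|\Phi_J(v)\|=\|\mathcal A(v)\|^2$ give (b). Replacing $\mathcal A(z)$ by the scalar $z_i$ saves a factor $\sqrt q$ and gives (c). ∎

## Appendix B: Proof of Lemma 2

(a) The map $R\mapsto y^HR^{-1}y$ is convex on positive definite matrices, and $\Phi_J(y)$ is linear in $J$. So $\ell$ is convex.

Put $w=(\Phi_J(y)+\tau I)^{-1}y$ and $h=\operatorname{vec}(wy^H)$. For every $J'$ we have $w^H\Phi_{J'}(y)w=h^HJ'h$. Differentiation gives $G=\tau hh^H$, whose norm is $\tau\|w\|^2\|y\|^2\le\|y\|^4/\tau$. Also,

$$\operatorname{tr}(JG)=\tau w^H\Phi_J(y)w\le\tau w^H(\Phi_J(y)+\tau I)w=\ell(J;y).$$

(b) The inequality $\Phi_J(y)\preceq2\Phi_J(y')+2\Phi_J(y-y')$ gives the first claim. Exchanging $y$ and $y'$ and inverting yields

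$$\ell(J;y)\le3\tau\,y^H(\Phi_J(y')+\tau I)^{-1}y\le6\ell(J;y')+6\|y-y'\|^2 .$$

(c) Let $d_l$ be the columns of $D$ and $c_l^H$ the rows of $D^+$. Put $K_l=\chi^{-1/2}d_lc_l^H$ and $J_0=\sum_l\operatorname{vec}(K_l)\operatorname{vec}(K_l)^H$.

Since $\|D\|^2\|D^+\|^2\le\chi$, both $\sum_lK_lK_l^H$ and $\sum_lK_l^HK_l$ are at most $I$. Also,

$$\Big\|\sum_lu_lK_l\Big\|_F=\chi^{-1/2}\|D\operatorname{diag}(u)D^+\|_F\le\|u\|,$$

so $J_0\preceq I$. For the matrix $I/(2m)$, both sums in (5) equal $I/2$. Hence $J_*=J_0/2+I/(2m)$ lies in $\mathcal J$.

Let $y=Dx+e$, and let $\mathbf 1_x$ be the diagonal indicator of the support of $x$. In (6), give coefficient $\sqrt{2\chi}$ to $K_l/\sqrt2$ whenever $x_l\ne0$, and set all other coefficients to zero. The residual is $e-D\mathbf 1_xD^+e$, of norm at most $2\sqrt\chi\|e\|$. This proves (c). ∎

## Appendix C: Proof of Lemma 3

*One round.* Condition on the earlier rounds, which fixes $J_t$. The selected index equals $j$ with probability $\pi_j$. Fix $j\in\mathcal M$ and condition on its selection.

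The minimum $\theta_j/\pi_j$ is standard exponential. Given its value, every other $\theta_i$ stochastically dominates a standard exponential, so $\mathbb E(\theta_i+1/N')^{-1}\le\ln(1+N')$. Therefore

$$V=(\theta_j+1/N')\sum_i\frac{\|y_i\|^2}{\theta_i+1/N'}$$

satisfies

$$\mathbb E[V\mid j]\le\|y_j\|^2+(\pi_j+1/N')\ln(1+N')\le C\Lambda\pi_j.$$

Given the exponentials, the error $v=\tilde y-y_j$ obeys Lemma 1 with $V$ in place of $\|Y\|_F^2$. By part (a) and the choice of $T_0$,

$$\mathbb E[\|v\|^2\mid j]\le\varepsilon\pi_j/(100\chi). \tag{13}$$

We also have $\pi_j\le1/n_0$ and $n_0T_0\ge C_0C_1\Lambda^5/\tau$. So Markov's inequality and Lemma 1(b) show that, with conditional probability at least $1/2$,

$$\|v\|^2\le\varepsilon\pi_j\quad\text{and}\quad\|\Phi_{J_t}(v)\|\le\tau.$$

On this event $\|\tilde y\|^2\le49\pi_j$, so the round is used. Lemma 2(b) gives $\ell(J_t;\tilde y)\ge\ell(J_t;y_j)/6-\varepsilon\pi_j$. Since $\psi_t\ge0$, summing over $j$ yields

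$$\mathbb E[\psi_t(J_t)\mid J_t]\ge\frac1{12}\sum_{j\in\mathcal M}\ell(J_t;y_j)-\frac\varepsilon2. \tag{14}$$

On the other hand, Lemma 2(c) and (13) give

$$\mathbb E\,\psi_t(J_*)\le2\chi\tau s+8\chi\|E'\|_F^2+\varepsilon=3\varepsilon+8\chi\|E'\|_F^2. \tag{15}$$

*Regret.* By Lemma 2(a), $0\preceq G_t\preceq gI$ and $\operatorname{tr}(J_tG_t)\le\psi_t(J_t)$. Let $J_t'=\exp(\log J_t+G_t/(2g))$. The Golden–Thompson inequality and the bound $e^x\le1+3x/2$ on $[0,1/2]$ give

$$\operatorname{tr}J_t'\le\operatorname{tr}J_t+\frac{3}{4g}\operatorname{tr}(J_tG_t).$$

By the Pythagorean inequality for Bregman projections,

$$\mathrm{KL}(J_*\|J_{t+1})\le\mathrm{KL}(J_*\|J_t')\le\mathrm{KL}(J_*\|J_t)-\frac{\operatorname{tr}\big((J_*-J_t)G_t\big)}{2g}+\frac{\psi_t(J_t)}{4g}.$$

Convexity gives $\psi_t(J_t)-\psi_t(J_*)\le\operatorname{tr}((J_*-J_t)G_t)$. Summing over $t$, we obtain

$$\sum_t\psi_t(J_t)\le2\sum_t\psi_t(J_*)+4g\,\mathrm{KL}(J_*\|J_1). \tag{16}$$

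Since $J_*\preceq I$ and $\operatorname{tr}J_*\le m$, we have $\mathrm{KL}(J_*\|J_1)\le m\ln(2m)+m/2$. The last term of (16), divided by $n_0$, is thus at most $Cm\Lambda/(n_0^2\tau)\le\varepsilon$. Take expectations in (16), insert (14) and (15), and use convexity to pass to $\bar J$. ∎

## Appendix D: Proof of Lemma 4

*A contraction estimate.* For a function $\phi$ on $\mathbb R^{K\times n}$ and $X\in\mathbb R^{k\times n}$, put $\mathcal U\phi(X)=\mathbb E_G\,\phi([X;G])$. Norms below are Gaussian $L^2$ norms. Suppose $\phi$ is invariant under $O(K)$ and orthogonal to all polynomials of degree at most $d$. We claim that, for large $p$,

$$\|\mathcal U\phi\|_2\le L^{-4}\|\phi\|_2. \tag{17}$$

By invariance, $\|\mathcal U\phi\|_2$ equals the norm of $\mathbb E[\phi(Z)\mid PZ]$ for every rank-$k$ orthogonal projector $P$ on $\mathbb R^K$. On the $j$th Wiener chaos, this conditional expectation acts as $(P\otimes I_n)^{\otimes j}$. For $j>d$ we have $P^{\otimes j}\preceq P^{\otimes d}\otimes I$. Averaging over a uniformly random $P$ gives

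$$\|\mathcal U\phi\|_2^2\le\|\mathbb EP^{\otimes d}\|\,\|\phi\|_2^2.$$

Realize $P$ as the projector onto the range of a standard Gaussian $K\times k$ matrix $W$. Except with probability $e^{-cK}$, we have $P\preceq(4/K)WW^T$.

Expand $\mathbb E(WW^T)^{\otimes d}$ by Wick's formula into $(2d-1)!!$ pairings. Each pairing splits the $d$ tensor factors into cycles. A cycle through $j$ factors contributes a factor $k$ from its column index. It also contributes an operator of norm $K^i$, where $i\le\lfloor j/2\rfloor$ is the number of pairs joining two output indices. After division by $K^j$, its contribution is at most $kK^{-\lceil j/2\rceil}\le(k/K)^{j/2}$. Hence

$$\|\mathbb EP^{\otimes d}\|\le4^d(2d-1)!!\,(k/K)^{d/2}+e^{-cK}\le L^{-8}.$$

This proves (17). The same bound holds with $(K-1,k-1)$ in place of $(K,k)$.

*A test.* Let $\varphi_{\le d}$ be the Hermite truncation of $\varphi$ to degree $d$. It has the same invariances as $\varphi$. Put

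$$q(b)=\mathbb E_G\,\varphi_{\le d}([b;G]),\qquad h=\mathcal U(\varphi-\varphi_{\le d}).$$

Then $q$ is symmetric, has degree at most $d$, and has the same Gaussian mean as $F$. The function $h$ is invariant under $O(k)$.

A polynomial-size circuit can estimate $h$ within $L^{-2}/16$, with negligible failure probability. It estimates $\mathcal U\varphi$ by sampling, and it stores the polynomially many coefficients of $\mathcal U\varphi_{\le d}$. Let the test accept when the estimate exceeds $L^{-2}/8$ in absolute value. On a Gaussian input, (17) and Chebyshev's inequality bound the acceptance probability by $O(L^{-4})$.

Now fix $b$ with $|F(b)-q(b)|>L^{-2}$, and let $G_0$ be standard Gaussian with $k-1$ rows. The mean of $h([b;G_0])$ is $F(b)-q(b)$. Apply (17), with $(K-1,k-1)$, to the part of $\varphi([b;\cdot\,])$ of degree above $d$. It follows that

$$h([b;G_0])=r(G_0)+r'(G_0),$$

where $r$ is a polynomial of degree at most $d$ with mean $F(b)-q(b)$, and $\|r'\|_2\le L^{-4}$.

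In particular $\|r\|_2>L^{-2}$. Gaussian hypercontractivity and the Paley–Zygmund inequality give $\Pr(|r|\ge\|r\|_2/2)\ge9^{-d}/2$. So $|h([b;G_0])|\ge L^{-2}/4$ with probability at least $9^{-d}/4$ for large $p$.

*Amplification.* Suppose the lemma fails. Along a subsequence there are $x\in[x_0,x_1]$ for which such vectors $b$ have probability bounded below. The test then accepts the planted law with $\rho=1/x$ with probability bounded below.

Take an instance with $n'=n\lceil\ln n\rceil$ columns, split it into blocks of $n$ columns, and accept if any block is accepted. Since $h$ is rotation invariant, its values on the blocks are independent under both laws. Both error probabilities therefore tend to zero.

Finally, $n^{3/2}\le pL\,p^{-3\xi/2}$ gives

$$k\rho\ge\frac{Lp^{1-\xi}}{2n\ln n}\ge\frac{\sqrt n\,p^{\xi/2}}{2\ln n}\ge(n')^{1/2+\xi/4}.$$

Also $k\le(n')^{1-\xi/4}$. This contradicts Conjecture 1. ∎

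## Appendix E: Proof of Lemma 5

Put $\rho=1/x$. Uniformly over $x\in[x_0,x_1]$, we have $\rho\to0$ and $\rho n\to\infty$. The polynomial $q$ is a polynomial of degree at most $d$ in the standardized power sums

$$Z_i=(\rho n)^{-1/2}\sum_{j=1}^n\big((\sqrt\rho\,b_j)^i-\mathbb E(\sqrt\rho\,b_j)^i\big),\qquad1\le i\le d.$$

Their covariance matrix converges to $(\mathbb E\zeta^{i+i'})_{i,i'}$, where $\zeta$ is standard normal. This matrix is positive definite. Their joint cumulants of order $r\ge3$ are $O((\rho n)^{1-r/2})$. Hence all joint moments converge to those of a nondegenerate Gaussian vector.

Polynomials of degree at most $d$ in $d$ variables form a fixed finite-dimensional space. So for large $p$, the variable $R=q(b)-\mathbb Eq$ satisfies $\|R\|_4\le C_d\|R\|_2$, uniformly in $q$ and $x$.

If $R=0$ there is nothing to prove. Otherwise, Hölder's inequality gives

$$\mathbb ER_+=\|R\|_1/2\ge\|R\|_2/(2C_d^2).$$

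Cauchy–Schwarz gives $\mathbb ER_+\le\|R\|_2\Pr(R\ge0)^{1/2}$. Thus $\Pr(R\ge0)\ge1/(4C_d^4)$, and the same holds for $-R$. ∎

## References

[1] X. Li, J. Fang, H. Li, and P. Wang, "Millimeter wave channel estimation via exploiting joint sparse and low-rank structures," arXiv:1705.02455, 2017.

[2] S. Bahmani and J. Romberg, "Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements," arXiv:1506.08159, 2015.

[3] S. Foucart, R. Gribonval, L. Jacques, and H. Rauhut, "Jointly low-rank and bisparse recovery: Questions and partial answers," arXiv:1902.04731, 2019.

[4] D. P. Woodruff and T. Yasuda, "Improved algorithms for low rank approximation from sparsity," arXiv:2111.00668, 2021.

[5] X. Liu and R. Venkataramanan, "Sketching sparse low-rank matrices with near-optimal sample- and time-complexity using message passing," arXiv:2205.06228, 2022.

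[6] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081, revised version.

[7] E. Hazan and T. Ma, "A non-generative framework and convex relaxations for unsupervised learning," in *Proc. NIPS*, 2016.

[8] Y. S. Soh and V. Chandrasekaran, "Learning semidefinite regularizers," *Found. Comput. Math.*, vol. 19, 2019.

[9] A. Argyriou, T. Evgeniou, and M. Pontil, "Convex multi-task feature learning," *Machine Learning*, vol. 73, 2008.

[10] K. Tsuda, G. Rätsch, and M. K. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *J. Mach. Learn. Res.*, vol. 6, 2005.

[11] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *Proc. FOCS*, 2011.

[12] S. Mahabadi, I. Razenshteyn, D. P. Woodruff, and S. Zhou, "Non-adaptive adaptive sampling on turnstile streams," arXiv:2004.10969, 2020.

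[13] A. Nagda and P. Raghavendra, "On optimal distinguishers for planted clique," preprint, 2025.

[14] R. J. Lipton, E. Markakis, and A. Mehta, "Playing large games using simple strategies," in *Proc. ACM Conf. Electronic Commerce*, 2003.

[15] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, "Matrix concentration for products," *Found. Comput. Math.*, vol. 22, 2022.
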